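# Distribution-Free Low-Degree Testing without the Uniform Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution-free low-degree tester of Halevy and Kushilevitz first checks that $f:F_q^m\to F_q$ is close to a polynomial under the uniform distribution, and then runs a self-corrector at the sampled points. We ask what the self-corrector certifies on its own: if $f$ is arbitrary, must the values that it confirms belong to a single polynomial? The answer changes when the dimension passes the size of the field.

- If $q\ge Cmd$, where $d$ is the degree and $C$ is an absolute constant, then $O(m/\epsilon)$ calls to the self-corrector form a distribution-free tester.
- If $q$ is prime, $m\ge 15q$ and $2\le d\le q-2$, then no number of calls suffices. In characteristic $p$ the same holds for $m\ge 10q\log_2p$.
- If $m\ge q^4$, a function can be quadratic on every line that meets the support of the distribution, and yet agree with each polynomial of degree $d$ with probability only $O(d/q)$.

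We also show that a simplified tester, whose correctness Halevy and Kushilevitz left open, fails already in one variable.

## 1 Introduction

A property tester distinguishes the functions that have a given property from those that are far from it, using few queries. In the *distribution-free* model of Goldreich, Goldwasser and Ron [10], distance is measured under an unknown distribution $D$, from which the tester can draw samples.

Halevy and Kushilevitz [11] gave a distribution-free tester for low-degree polynomials. Its first stage is the test of Rubinfeld and Sudan [16], which establishes that $f$ is close to some polynomial $g$ under the uniform distribution. Its second stage draws $x\sim D$, computes $g(x)$ by interpolating along a random line through $x$, and compares the result with $f(x)$.

The first stage checks something that the tester was not asked about, since $D$ may be concentrated on a tiny set. Its role is to guarantee that all calls to the self-corrector refer to the same $g$. Is this guarantee automatic? The lines through any one point cover the whole space, so each confirmed value constrains $f$ everywhere. One may hope that these constraints force the confirmed values to be consistent with each other.

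Halevy and Kushilevitz [11, Section 3.3] raise one instance of this question, by noting that they do not know whether their second stage works alone. We know of no later treatment of that instance or of the general question. The closest earlier work is the following.

*Testing by self-correction.* The two-stage scheme has been carried over to functions on the reals [3, 9], and to proofs of proximity with relaxed correctors [1]. These works retain a test under a known distribution. For linearity over $GF(2)$ that test is unnecessary. The Fourier analysis of [5] applies unchanged to the check $f(x)+f(y)=f(x+y)$, with $x\sim D$ and $y$ uniform, in every dimension.

*Tests on restricted families of lines.* Axis-parallel lines have been used since [4], and Polishchuk and Spielman [14] analyzed the bivariate case. Lines with pseudorandom directions are studied in [7] and, in the high-error regime, in [12]. There the directions are chosen by the designer of the test, and distance is uniform. In our setting an adversary chooses both the lines and the measure of distance.

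### 1.1 Our Contributions

*Large fields.* In Section 3 we show that if $q\ge Cmd$, then the $D$-distance of $f$ from degree $d$ is at most $O(m)$ times the probability that the self-corrector disagrees with $f$. Over very large prime fields, the distance is at most that probability plus $o(1)$.

*High dimension.* In Section 4 we construct functions that are quadratic on every line meeting a set $S$, but agree on $S$ with no polynomial of degree at most $q-2$. Together with Section 3, this places the transition at $m=\Theta(q)$ for every constant $d\ge2$, over prime fields and over fields of bounded characteristic. The construction rests on the fact that functions on $F_q^3$ have no linear notion of gradient.

*Fixed query positions.* Our positive results choose the points on the line at random. The tester of [11] uses the fixed points $x,x+h,\dots,x+10dh$. In Section 5 we show that its second stage alone fails even for $m=d=1$.

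These results identify when the uniform test is needed. They do not reduce the query complexity of the two-stage tester.

## 2 Definitions

Let $F$ be a field of size $q$ and characteristic $p$, and let $1\le d\le q-2$. Denote by $\mathcal P_d$ the polynomials on $F^m$ of total degree at most $d$. A *form* is a homogeneous polynomial.

**Definition 1.** *For $f:F^m\to F$ and a distribution $D$ on $F^m$, let* $dist_D(f,\mathcal P_d)=\min_{g\in\mathcal P_d}\Pr_{x\sim D}\{f(x)\ne g(x)\}$.

When no distribution is mentioned, distances are uniform. We study the following use of the standard self-corrector.

> $\underline{Confirm(x)}$
> Choose $h\in F^m$ and distinct nonzero $t_1,\dots,t_{d+1}\in F$ uniformly.
> Find $P$ of degree at most $d$ with $P(t_i)=f(x+t_ih)$ for all $i$.
> If $P(0)=f(x)$ **return PASS**; otherwise **return FAIL**.

**Definition 2.** *Let $rej(x)$ be the probability that $Confirm(x)$ fails, and let* $rej_D=\mathrm E_{x\sim D}\,rej(x)$.

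If $f$ has degree at most $d$ on every line through $x$, then $rej(x)=0$.

## 3 Testing with the Self-Corrector Alone over Large Fields

**Theorem 1.** *There is an absolute constant $C$ such that, if $q\ge Cmd$, then all $f$ and $D$ satisfy*
$$dist_D(f,\mathcal P_d)\le Cm\cdot rej_D .$$
*Hence running $Confirm$ on $O(m/\epsilon)$ samples is a distribution-free tester for $\mathcal P_d$ with one-sided error.*

### 3.1 Preliminaries

We first turn the lines through a point into parallel lines. Let $V=F^{m+1}$ and $\bar x=(1,x)$. Define $\varphi:V\to F$ by $\varphi(s,y)=s^df(y/s)$ for $s\neq0$, and $\varphi(0,y)=0$.

**Lemma 1.** *For every $x$ there is a function $\varphi_x:V\to F$ such that:*

- *for every $v$, the map $t\mapsto\varphi_x(v+t\bar x)$ is a polynomial of degree at most $d$ whose coefficient of $t^d$ is $f(x)$;*
- $\Pr_{v=(s,y)}\{s\ne0,\ \varphi_x(v)\ne\varphi(v)\}\le rej(x)$.

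*Proof.* Among the polynomials of degree at most $d$ with constant term $f(x)$, let $P_h$ be closest to $t\mapsto f(x+th)$. Given $h,t_1,\dots,t_d$, the polynomial that interpolates this function at $0,t_1,\dots,t_d$ makes at least as many errors as $P_h$. The procedure fails if $t_{d+1}$ is one of these errors. Therefore $\Pr_{h,\,t\ne0}\{P_h(t)\ne f(x+th)\}\le rej(x)$.

Every $v$ can be written uniquely as $s\bar x+(0,h)$, and $\varphi(v)=s^df(x+h/s)$ when $s\neq 0$. Set $\varphi_x(v)=s^dP_h(1/s)$, read as a polynomial in $s$. □

We use the bivariate theorem of [14], in the form for product sets given in [6].

**Theorem 2 ([14, 6]).** *There is a constant $c_0\ge1$ with the following property. Let $X,Y$ be subsets of a finite field, and let $a\le|X|/8$ and $b\le|Y|/8$. Suppose that a function on $X\times Y$ is $\delta_1$-close to having degree at most $a$ in the first variable, and $\delta_2$-close to having degree at most $b$ in the second. Then it is $c_0(\delta_1+\delta_2)$-close to a polynomial satisfying both degree bounds.*

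Set $c=1/(36c_0)$. For $G:F^r\to F$, let $\sigma(G)$ be the sum over $i$ of the distance of $G$ from the functions of degree at most $d$ in the $i$-th variable. Statements like the next one go back to [4]. We need the field size to be linear in $rd$, and obtain this by a self-improving induction in the style of [8].

**Lemma 2.** *If $q\ge16rd$ and $\sigma(G)\le c/2$, then $G$ is $2\sigma(G)$-close to a polynomial of degree at most $d$ in each variable.*

*Proof.* It suffices to find such a polynomial $P$ at distance $e\le1/4$ from $G$. To see this, consider an axis-parallel line on which $G$ has distance $\theta$ from $P$ and distance $\delta$ from degree $d$. Either $\delta=\theta$ or $\delta\ge1-\theta-d/q$, and in both cases $\theta(1-\theta)\le\delta+\theta d/q$. The Efron–Stein inequality, applied to the indicator of $\{G\ne P\}$, gives
$$e(1-e)\le\sigma(G)+e\cdot rd/q .$$
Hence $e\le2\sigma(G)$.

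We prove the lemma by induction on $r$, under the weaker assumption $\sigma(G)\le c(1-8d/q)^r$. The case $r=1$ is trivial. For $r>1$, write points as $(y,t)\in F^{r-1}\times F$, and let $G'$ be a closest function to $G$ of degree at most $d$ in $t$. The quantity
$$w(t)=\sigma(G(\cdot,t))+\Pr_y\{G(y,t)\ne G'(y,t)\}$$
has average $\sigma(G)$. Let $T$ consist of the $8d$ elements with the smallest $w(t)$. Each $t\in T$ has $w(t)\le c(1-8d/q)^{r-1}$. By induction, $G(\cdot,t)$ is $2c$-close to a polynomial $g_t$ of degree at most $d$ in each variable.

Identify $F^{r-1}$ with the field $L$ of size $q^{r-1}$. The coordinate functions are univariate polynomials over $L$ of degree at most $|L|/q$, so $g_t$ has degree at most $|L|/16$. Theorem 2 gives a polynomial $P(y,t)$, of degrees at most $|L|/16$ and $d$, that is $\frac1{12}$-close to $G$ on $L\times T$.

For at least half of the $t\in T$, the polynomial $P(\cdot,t)$ is $(\frac16+2c)$-close to $g_t$, and hence equal to it. By interpolation in $t$, it follows that $P$ is a polynomial over $F$ of degree at most $d$ in each of the $r$ variables.

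Finally, $P$ and $G'$ differ on at most $\frac1{12}+c\le\frac19$ of $L\times T$. If $P(y,\cdot)\ne G'(y,\cdot)$, then they differ on at least $7/8$ of $T$, so this happens for at most $8/63$ of the $y$. Thus $P$ is within $8/63+c<1/4$ of $G$. □

### 3.2 Soundness of the test

*Proof of Theorem 1.* Choose $C$ so that $q\ge16(m+1)d$ and $q\ge8(m+1)/c$. Let
$$S=\{x: rej(x)\le c/(8(m+1))\}.$$
The complement of $S$ has probability at most $8(m+1)\,rej_D/c$, so we may assume that $S\ne\emptyset$. Let $W$ be the span of $\{\bar x:x\in S\}$, with a basis $\bar x_1,\dots,\bar x_r$ taken from this set.

For a coset $A$ of $W$, let $e_x(A)$ be the fraction of points of $A$ with $s\ne0$ and $\varphi_x\ne\varphi$. Exactly a $1/q$ fraction of $A$ has $s=0$. By Lemma 1 and Markov's inequality, some coset satisfies both
$$\sum_i e_{x_i}(A)\le 3c/8\qquad\text{and}\qquad \sum_{x\in S}D(x)\,e_x(A)\le3\,rej_D .$$
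In the coordinates given by the basis, $\sigma(\varphi|_A)\le3c/8+r/q\le c/2$. By Lemma 2, $\varphi$ is $c$-close on $A$ to a polynomial $P$ of total degree at most $q/16$.

Fix $v_0\in A$. Let $g$ be the homogeneous part of degree $d$ of $w\mapsto P(v_0+w)$, extended from $W$ to a form on $V$. We claim that $g(\bar x)=f(x)$ whenever $x\in S$ and $e_x(A)\le1/4$.

For such $x$, the functions $P$ and $\varphi_x$ differ on at most $1/4+1/q+c\le1/3$ of $A$. They therefore coincide on at least half of the lines of direction $\bar x$ in $A$. So the coefficient of $t^d$ in $P(v+t\bar x)$ equals $f(x)$ for at least half of the $v\in A$. This coefficient is a polynomial in $v$ of degree at most $q/16$, so it equals $f(x)$ everywhere. Taking $v=v_0$ proves the claim.

Thus $g(1,\cdot)\in\mathcal P_d$ has $D$-distance at most $(8(m+1)/c+12)\,rej_D$ from $f$. □

### 3.3 Very large prime fields

For larger fields the factor $m$ disappears, even when the test passes with small probability. The proof uses interpolation and power series, as in [2, 13].

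**Theorem 3.** *Let $q$ be prime and let $\eta=(m+2)(d/q)^{1/(m+2)}$. Then* $dist_D(f,\mathcal P_d)\le rej_D+3\eta$.

*Proof.* Assume $\eta<1$, and put $\kappa=\eta q/(m+2)$. There are more than $\kappa^{m+2}/d=|V|$ monomials in $(v,z)$ with degree at most $\kappa$ in each coordinate of $v$ and at most $\kappa/d$ in $z$. Hence some nonzero combination $Q$ of them satisfies $Q(v,\varphi(v))=0$ for all $v$.

Let $Q_j=\partial_z^jQ$ and $J=\deg_zQ<q$. Then $Q_J$ is a nonzero polynomial in $v$ alone. Call $v$ *regular* if $Q_J(v)\ne0$; all but an $\eta$ fraction of the points are regular. For regular $v$, let $j(v)\ge1$ be the least $j$ with $Q_j(v,\varphi(v))\ne0$. By the formal implicit function theorem, there is a power series $\Phi_v$ with
$$\Phi_v(0)=\varphi(v),\qquad Q_{j(v)-1}(v+w,\Phi_v(w))=0 .$$
Let $g_v$ be its homogeneous part of degree $d$.

Fix $x$ and a line of direction $\bar x$ that contains a regular point. On this line, each $Q_j(v,\varphi_x(v))$ is a univariate polynomial of degree at most $\eta q$. Take the least $j$ for which it is nonzero. Suppose that $v$ is regular, is not a root of this polynomial, and has $\varphi_x(v)=\varphi(v)$. Then $j=j(v)$, and uniqueness of the implicit function gives $\varphi_x(v+t\bar x)=\Phi_v(t\bar x)$. In particular, $g_v(\bar x)=f(x)$.

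These conditions fail for at most a $2\eta+1/q+rej(x)$ fraction of the $v$, and $1/q\le\eta$. Average over $x\sim D$ and fix the best $v$. □

## 4 Failure of the Self-Corrector in High Dimension

Throughout this section $q\ge4$.

**Theorem 4.** *Suppose that $q$ is prime and $m\ge15q$, or that $m\ge10q\log_2p$. Then there are $f:F^m\to F$ and $S\subseteq F^m$ such that $f$ has degree at most $2$ on every line meeting $S$, but no polynomial of degree at most $q-2$ agrees with $f$ on $S$.*

**Theorem 5.** *If $m\ge q^4$, then there are $f$ and $D$ such that $f$ has degree at most $2$ on every line meeting the support of $D$, and for every $d\ge2$,*
$$dist_D(f,\mathcal P_d)\ge1-\frac{d+6}{q-1}.$$

To prove these theorems, we first find an inconsistency among the slopes of functions on $F^3$. We then add variables so that these functions become affine in the relevant directions.

### 4.1 Gradients

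A function $G$ has *slope $a$ along $u$* if $G(y+tu)=G(y)+at$ for all $y$ and $t$. Let $\mathcal G$ be a linear space of functions on $F^3$. Write $\mathcal G_u$ for the subspace of functions that have a slope along $u$, and $s_u(G)$ for that slope. Let $U$ be a set of points of the projective plane, each represented by a vector in $F^3$.

**Definition 3.** *A* gradient *for $(U,\mathcal G)$ is a bilinear map $\Lambda:F^3\times\mathcal G\to F$ such that $\Lambda(u,G)=s_u(G)$ for all $u\in U$ and $G\in\mathcal G_u$.*

For polynomials over the reals, differentiation at the origin gives a gradient. Over $F$ it does not, because $y^q$ and $y$ are the same function.

**Lemma 3.** *Let $\mathcal G$ be the space of functions given by forms of degree $q$. If $(U,\mathcal G)$ has a gradient, then $|U|\le3q+1$.*

*Proof.* Suppose that $|U|\ge3q+2$. For a form $P$ of degree $q$, let $R(P)$ be the linear form $\Lambda(\cdot,P)$. Since $U$ spans $F^3$, we have $R(y_i^q)=y_i$.

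Let $u^\perp$ be the space of linear forms vanishing at $u$. Call $u$ *good* if $R(P)(u)=0$ whenever $P$ is a form of degree $q$ in the elements of $u^\perp$. All points of $U$ are good. If the line $\ell=0$ contains $n$ good points, then
$$\det\big(R(\ell^{q-j}\ell'^{\,j}),\ \ell,\ \ell'\big)=0\quad\text{for all linear forms }\ell'\text{ and all }j\le n-2. \tag{1}$$
Indeed, as $\ell'$ ranges over a two-dimensional complement of $\ell$, the determinant is a binary form of degree $j+1$. Each of the $n$ good points gives a distinct projective zero of it.

We show that every $u\notin U$ is good as well. Fix $\ell''\in u^\perp$, and consider the binary form $\psi(\ell)=R(\ell^{q-1}\ell'')(u)$ on $u^\perp$. For a basis $\ell,\ell'$ of $u^\perp$,
$$\psi(\ell+t\ell')=\sum_{i=0}^{q-1}(-t)^i\,R(\ell^{q-1-i}\ell'^{\,i}\ell'')(u).$$
If the line $\ell=0$ contains $n_\ell$ points of $U$, then by (1) the form $\psi$ vanishes at $\ell$ to order at least $n_\ell-2$. Over the $q+1$ lines through $u$, these orders add up to at least $|U|-2(q+1)\ge q$. Since $\psi$ has degree $q-1$, it is zero. So every term above vanishes for every $\ell''$, and $u$ is good.

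Now (1) holds with $j=1$ for all $\ell,\ell'$. The determinant is homogeneous of degree $q$ in the coefficients of $\ell$, and of degree $2$ in those of $\ell'$. A nonzero form of degree at most $q$ cannot vanish on all of $F^3$, so the determinant is the zero polynomial. Substitute $\ell=\sum a_iy_i$ and $\ell'=\ell+ty_3$, with $a_i$ and $t$ indeterminates. The coefficient of $t$ is
$$\det\Big(\sum a_i^qy_i,\ \sum a_iy_i,\ y_3\Big)=a_1^qa_2-a_1a_2^q\ne0,$$
a contradiction. □

A much smaller set can already fail to have a gradient. We show that a gradient lifts $U$ modulo $p^2$. We then use von Staudt's encoding of addition, a standard source of configurations that do not lift (see [17]).

**Lemma 4.** *There is a pair $(U,\mathcal G)$ with no gradient, such that $U$ spans $F^3$, $U$ lies on three projective lines, and* $\dim\mathcal G\le|U|\le\min\{3p+1,\ 6\log_2p+4\}$.

*Proof.* One can reach $p$ from $1$ in at most $2\log_2p$ steps, each of which doubles or adds $1$. Let $I$ be the set of residues modulo $p$ that occur, including $1$ and $0$. Let $U$ consist of $X=(1,0,0)$ and the points
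$$A_k=(k,0,1),\qquad B_k=(k,1,1),\qquad C_k=(k,1,0)\qquad(k\in I).$$
They lie on three lines through $X$. Suppose that $U$ has a gradient for the space of all functions.

*Reduction to the prime field.* Fix a basis $\theta_i$ of $F$ over $F_p$, and an $F_p$-linear map $\pi:F\to F_p$ with $\pi(1)=1$. To $G:F_p^3\to F_p$ associate the function $G^+(\sum\theta_iy^{(i)})=\sum\theta_iG(y^{(i)})$ on $F^3$. This preserves slopes along $U$, so $\pi(\Lambda(\cdot,G^+))$ is a gradient over $F_p$. Denote this linear form by $R(G)$.

*Lifting.* Let $[\,\cdot\,]$ denote representatives in $\{0,\dots,p-1\}$, taken coordinatewise. For $w\in F_p^3$ define
$$\kappa_w(y)=\frac{[w]\cdot[y]-[w\cdot y]}p \bmod p,\qquad \tilde w=[w]-pR(\kappa_w)\in(\mathbb Z/p^2)^3 .$$
For $u\in U$, take a basis $w_1,w_2$ of $u^\perp$. Choose a lift $\tilde u\in(\mathbb Z/p^2)^3$ of $u$ with $\tilde w_1\cdot\tilde u=\tilde w_2\cdot\tilde u=0$.

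Any $w\in u^\perp$ satisfies $[w]=a[w_1]+b[w_2]+pz$ for some integers $a,b$ and some $z\in\mathbb Z^3$. The function $\kappa=\kappa_w-a\kappa_{w_1}-b\kappa_{w_2}$ equals $z\cdot y$ plus a function of $w_1\cdot y$ and $w_2\cdot y$. So it has slope $z\cdot u$ along $u$, and
$$\tilde w\cdot\tilde u=p\,(z\cdot u-R(\kappa)(u))=0 .$$
When $w\neq0$, the vector $\tilde w$ has a unit entry. Hence the lifts of any three collinear points of $U$ have determinant zero modulo $p^2$.

*The contradiction.* Change coordinates by a matrix congruent to the identity modulo $p$, and rescale the lifts, so that $\tilde X,\tilde C_0,\tilde A_0$ are the standard basis and $\tilde B_0=(0,1,1)$. By collinearity with $X$, we may write
$$\tilde A_k=(a_k,0,1),\qquad\tilde B_k=(b_k,1,1),\qquad\tilde C_k=(c_k,1,0),$$
with $a_0=b_0=c_0=0$. Since $A_i,C_j,B_{i+j}$ are collinear, $b_{i+j}=a_i+c_j$ whenever $i,j,i+j\in I$. Thus $a_k=b_k=c_k$ and $a_{i+j}=a_i+a_j$. Following the steps from $1$ to $p$ gives $0=a_0=pa_1$ in $\mathbb Z/p^2$. This is false, since $a_1\equiv1\pmod p$.

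*The space $\mathcal G$.* A gradient is a linear functional on $F^3\otimes\mathcal G$ with prescribed values on the subspaces $u\otimes\mathcal G_u$. Since none exists, there are functions $G_u$, each having a slope along $u$, with $\sum_uu\otimes G_u=0$ and $\sum_us_u(G_u)\ne0$. Let $\mathcal G$ be their span. □

### 4.2 Blossoms

The classical blossom, or polar form, replaces a polynomial by a multi-affine function of several copies of its argument [15]. We need a version for arbitrary functions.

**Definition 4.** *A* blossom *of a vector space $Z$ consists of a space $M\supseteq Z$, a linear map $G\mapsto\hat G$ from functions on $Z$ to functions on $M$, and a set $E_u\subseteq M$ for every nonzero $u\in Z$. Each $E_u$ is closed under scalar multiples and has $u$ in its span. We require that:*

1. *the map commutes with translations by elements of $Z$;*
2. *$\hat1=1$, and linear functions are mapped to linear functions;*
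3. *every $\hat G$ is affine on every line with direction in $E_u$;*
4. *if $G$ has slope $0$ along $u$, then $\hat G$ has slope $0$ along every $e\in E_u$.*

**Lemma 5.** *(a) The space $F$ has a blossom in which $M$ consists of all $(q-1)\times(q-1)$ matrices, and another in which it consists of the diagonal ones. In both, $E_u$ is the set of matrices in $M$ of rank at most one, and the identity function is mapped to $-\mathrm{tr}$.*

*(b) If $q$ is prime, then $F^2$ has a blossom of dimension $4(q-1)$.*

*Proof.* (a) Identify $F$ with the scalar matrices. Put $\Delta(Y)=1-\det Y$ and
$$\hat G(Y)=\sum_{a\in F}G(a)\,\Delta(Y-a).$$
Property 1 is immediate. Property 3 holds because the determinant is affine in rank-one directions.

We have $\det(Y-a)=a^{q-1}-(\mathrm{tr}\,Y)a^{q-2}+\cdots$. For $0\le j\le q$, the sum $\sum_aa^j$ is $-1$ if $j=q-1$ and is $0$ otherwise. Hence
$$\sum_a\Delta(Y-a)=1,\qquad\sum_aa\,\Delta(Y-a)=-\mathrm{tr}\,Y .$$
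This gives Property 2. It also gives Property 4, since only constants have slope $0$.

(b) Let $Z=F^2$. A polynomial on $Z$ of total degree at most $q-1$ is the diagonal of a unique symmetric multi-affine function on $Z^{q-1}$, because $(q-1)!$ is invertible. Denote this function by $\beta(G)$, and extend $\beta$ linearly, in any way, to all functions on $Z$.

Let $M$ consist of the triples $(y,Y_1,Y_2)$, where $y\in Z^{q-1}$ and $Y_1,Y_2$ are diagonal matrices as in (a). Embed $a\in Z$ as $((a,\dots,a),a_1,a_2)$. Set
$$\hat G(y,Y_1,Y_2)=\sum_{a\in Z}\Delta(Y_1-a_1)\,\Delta(Y_2-a_2)\cdot\beta\big(G(\cdot+a)\big)\big(y-(a,\dots,a)\big).$$
Let $E_u$ consist of the multiples of $u$ placed in a single copy of $Z$, and the vectors supported on a single matrix entry.

Property 1 follows by shifting $a$, and Property 3 holds for each summand. If $G$ has degree at most $q-1$, then uniqueness makes the last factor equal to $\beta(G)(y)$ for all $a$, so $\hat G=\beta(G)(y)$. This gives Property 2. A function of slope $0$ along $u$ is a polynomial of degree at most $q-1$ in a linear form $\ell$ with $\ell(u)=0$. Its image depends only on the values of $\ell$ on the $q-1$ components of $y$, which gives Property 4. □

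### 4.3 The construction

Fix $(U,\mathcal G)$. Let $Z_1,\dots,Z_n$ be subspaces that together span $F^3$, with blossoms $M_1,\dots,M_n$. Assume that every $u\in U$ is assigned to some $Z_i$ containing it, and take $E_u$ from that blossom. Choose a linear form $\lambda_u$ on $Z_i$ with $\lambda_u(u)=1$. By Properties 1 and 2, $\hat\lambda_u$ is linear and $\hat\lambda_u(u)=1$. Define
$$N=\Big\{(z_i)\in\bigoplus Z_i:\sum z_i=0\Big\},\qquad W=\Big(\bigoplus M_i\Big)\Big/N .$$
The space $W$ contains $(\bigoplus Z_i)/N=F^3$. Our domain is $W\oplus\mathcal G$, whose dimension is
$$\sum_i(\dim M_i-\dim Z_i)+3+\dim\mathcal G. \tag{2}$$
Let $S$ be the set of points $(e,G)$ with $e\in E_u$ and $G\in\mathcal G_u$ for some $u\in U$.

**Lemma 6.** *There is a function $f$ on $W\oplus\mathcal G$ that has degree at most $2$ on every line meeting $S$, and that satisfies $f(e,G)=\hat\lambda_u(e)\,s_u(G)$ for $e\in E_u$ and $G\in\mathcal G_u$.*

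*Proof.* For $G\in\mathcal G$, apply the $n$ blossom maps to $G(z_1+\dots+z_n)$, one variable at a time. The order is immaterial. By Property 1 the result is invariant under $N$, so it defines a function $\hat G$ on $W$. This function depends linearly on $G$, and is affine in every direction $e\in E_u$.

Let $G\in\mathcal G_u$, where $u$ is assigned to $Z_i$. Then $G(\sum_j z_j)-s_u(G)\lambda_u(z_i)$ has slope $0$ along $u$ in the variable $z_i$. By Properties 2 and 4, $\hat G$ has slope $\hat\lambda_u(e)s_u(G)$ along each $e\in E_u$.

Put $H(w,G)=\hat G(w)$. For $x=(e,G)\in S$, write $c_x=\hat\lambda_u(e)s_u(G)$. Then
$$H(w+te,\ G_0+tG)=\hat G_0(w+te)+t\,\hat G(w)+c_xt^2 .$$
So on every line of direction $x$, the function $H$ has degree at most $2$, with $c_x$ as the coefficient of $t^2$. The same holds for
$$f(v)=-\sum_{\alpha\ne0}\alpha^{-2}H(\alpha v).$$
In addition, $f(\alpha v)=\alpha^2f(v)$ for all $\alpha\in F$; for $\alpha=0$ this uses $H(0)=0$. The line of direction $x$ through the origin now shows that $f(x)=c_x$.

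For $t\ne0$ we have $f(x+th)=t^2f(h+x/t)$. The right side is a polynomial in $t$ of degree at most $2$ with constant term $c_x$, so it gives the correct value at $t=0$ too. □

*Proof of Theorem 4.* Take $(U,\mathcal G)$ from Lemma 4. Suppose that a polynomial $g$ of degree at most $q-2$ agrees with $f$ on $S$. Let $\Lambda$ be the part of $g$ that is bilinear in $W$ and $\mathcal G$. For $(e,G)\in S$, the polynomial
$$g(\alpha e,\beta G)-\alpha\beta f(e,G) \tag{3}$$
vanishes for all nonzero $\alpha,\beta$, and is therefore zero. Its coefficient of $\alpha\beta$ gives $\Lambda(e,G)=\hat\lambda_u(e)s_u(G)$. Since $u$ is in the span of $E_u$, we obtain $\Lambda(u,G)=s_u(G)$. Thus $\Lambda$ restricts to a gradient, a contradiction.

It remains to choose the $Z_i$. If $q$ is prime, take the three planes that cover $U$, with the blossoms of Lemma 5(b). Then (2) is at most $3(4q-6)+3+(3q+1)\le15q$. In general, take the $|U|$ subspaces $Fu$, with diagonal blossoms. Then (2) is at most $q|U|\le10q\log_2p$. For larger $m$, add variables on which $f$ does not depend. □

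*Proof of Theorem 5.* Let $U$ be the whole projective plane, and let $\mathcal G$ be as in Lemma 3. Give each subspace $Fu$ the full matrix blossom $M_u$, with $u$ as the identity matrix. The dimension (2) is at most
$$(q^2+q+1)(q^2-2q)+3+\tbinom{q+2}2\le q^4 .$$
To sample from $D$, choose $u\in U$, $G\in\mathcal G_u$ and $a,b\in F^{q-1}$ uniformly. Output $(e,G)$, where $e=ab^T\in M_u$.

Let $g\in\mathcal P_d$ have bilinear part $\Lambda$. Let $U'$ be the set of $u$ for which $\Lambda(Y,G)+\mathrm{tr}(Y)s_u(G)$ vanishes on $M_u\times\mathcal G_u$. Then $\Lambda$ restricts to a gradient for $(U',\mathcal G)$. By Lemma 3, $u\in U'$ with probability at most $3/q$.

For $u\notin U'$, the difference $\Lambda(e,G)-f(e,G)$ is a nonzero trilinear form in $(a,b,G)$. It vanishes with probability at most $3/q$. When it does not vanish, (3) is a nonzero polynomial of degree at most $d$, and so is zero for at most a $d/(q-1)$ fraction of the nonzero pairs $\alpha,\beta$. Since $D$ is invariant under $(e,G)\mapsto(\alpha e,\beta G)$, we conclude that $\Pr_D\{f=g\}\le6/q+d/(q-1)$. □

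*Remark 1.* For growing $d$, Theorems 1 and 4 leave a gap of order $d$ over prime fields, and of order $d\log p$ in general. We also do not know whether the factor $m$ in the conclusion of Theorem 1 is needed.

## 5 Lines with Fixed Query Positions

The simplified tester considered in [11] checks the points $x,x+h,\dots,x+10dh$ for $O(d+\epsilon^{-1})$ pairs $(x,h)$, with $x\sim D$ and $h$ uniform. Theorem 5 rules it out in high dimension. Taking $k=10d$ and $\eta$ small in the next theorem rules it out over large fields as well.

**Theorem 6.** *For all $k,d\ge1$ and $\eta>0$, and every sufficiently large prime $p$, there are $f:F_p\to F_p$ and $D$ with $dist_D(f,\mathcal P_d)\ge1-\eta$ and the following property. With probability at least $1-\eta$ over $x\sim D$ and uniform $h$, the values $f(x+ih)$, $0\le i\le k$, are an affine function of $i$.*

*Proof.* We use the standard random tiling by Følner sets. Fix $r\ge(d+1)/\eta$. Let $\Gamma$ be the group of affine maps of $\mathbb Q^r$ generated by
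$$\gamma_{j,i}(v)=e_j+i(v-e_j)\qquad(1\le j\le r,\ 1\le i\le k),$$
where $e_j$ is the $j$-th unit vector. Its elements have the form $v\mapsto\lambda v+b$ with $\lambda$ a scalar, so $\Gamma$ is solvable and hence amenable. There is therefore a finite nonempty $\Phi\subseteq\Gamma$ with $|\Phi\gamma\,\triangle\,\Phi|\le\eta|\Phi|/(2k)$ for every generator $\gamma$.

For $p>k$, every $a\in F_p^r$ defines an action of $\Gamma$ on $F_p$, by $\gamma^a(y)=\lambda y+a\cdot b$. Let $\Psi$ be the union of $\Phi$ and the sets $\Phi\gamma_{j,i}$. For large $p$, choose $x\in F_p^r$ with distinct entries so that the maps $\psi^x$, $\psi\in\Psi$, are distinct. Then the points $\psi^x(y)$ are distinct for all but $O(1)$ values of $y$, where the constant does not depend on $p$.

Choose $z\in F_p^r$ so that no $d+2$ of the pairs $(x_j,z_j)$ lie on a polynomial of degree at most $d$. Let $D$ be uniform on $\{x_1,\dots,x_r\}$, and set $f(x_j)=z_j$. This gives the required distance.

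Order $F_p$ at random, and let $\phi_y$ be an element $\phi\in\Phi$ that minimizes $\phi^x(y)$ in this order. For $y\notin\{x_1,\dots,x_r\}$, set $f(y)=(\phi_y^z)^{-1}(0)$.

Fix a generator $\gamma$. For all but $O(1)$ values of $y$, the minimizers over $\Phi$ and over $\Phi\gamma$ coincide with probability at least $1-\eta/(2k)$. In that case $\phi_{\gamma^x(y)}\gamma=\phi_y$, and hence $f(\gamma^x(y))=\gamma^z(f(y))$. For $\gamma=\gamma_{j,i}$ and $y=x_j+h$, this reads
$$f(x_j+ih)=z_j+i\,\big(f(x_j+h)-z_j\big).$$
Over the choice of $j$, $h$ and the order, these $k$ equations all hold with probability at least $1-\eta/2-O(1/p)$. Fix an order for which the probability over $j$ and $h$ is at least $1-\eta$. □
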